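\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pr}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hth}{\hat\theta}

\title{Estimating a probability mass function with unknown labels:\\
consistency from the second derivative test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anevski, Gill and Zohren proved an exponential bound for the $L_1$ error of the
pattern maximum likelihood estimator in species sampling, and hence its strong
consistency. We give a short proof, from first principles, of a stronger bound.
The second derivative test, applied to one species at a time, shows that for
every data set the estimator is within $n^{-1/2}$ of the sorted relative
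frequencies. What remains is a binomial tail bound. The proof does not count
partitions and needs no tail bound that is uniform over the model. It also covers
the sieved estimator and local maxima of the likelihood, and it leads to the rate
$n^{-1/2}$ in $L_2$ for every distribution.
\end{abstract}

\section{Introduction}

Suppose that $n$ individuals are sampled from a population with possibly
infinitely many species, and that we record only which individuals belong to the
same species. We wish to estimate the species probabilities
$\theta_1\ge\theta_2\ge\dots$.

Problems of this kind go back to Fisher et al.\ \cite{FCW} and Good \cite{Good}.
The \emph{naive estimator} sorts the observed relative frequencies. Orlitsky et
al.\ \cite{OSVZ04} proposed instead to maximize the probability of the unlabelled
data, which gives the high profile or \emph{pattern maximum likelihood estimator}
(PML). For the maximum to be attained one works in an \emph{extended model}, where
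some of the mass may be spread over a continuum of species.

Consistency of the PML was announced in \cite{OSVZ05}. The main theorem of Anevski,
Gill and Zohren \cite[Theorem 2 and Corollary 1]{AGZ} states that if $\delta>0$,
$\sum_{i>r}\theta_i\le\delta/4$ and $\epsilon=\delta/(8r)$, then any PML $\hth$
satisfies
\begin{equation}\label{eq:AGZ}
P_\theta\big(\|\hth-\theta\|_1>\delta\big)\le B_n\,e^{-n\epsilon^2/2}\,(1+o(1)),
\qquad B_n=\frac{e^{\pi\sqrt{2n/3}}}{\sqrt3\,n},
\end{equation}
and is therefore strongly consistent. Their proof builds a test of $\theta$ against
all distant parameters of the extended model, using the
Dvoretzky--Kiefer--Wolfowitz inequality and the contraction property of monotone
rearrangement. The test yields a bound for each likelihood ratio. These bounds are
summed over all possible data sets, which are counted by the Hardy--Ramanujan
formula.

The shortest earlier argument known to us is the general form of this method, due
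to Acharya et al.\ \cite[Theorem 3]{ADOS}. It says that the PML inherits the
worst-case error probability of any other estimator, multiplied by the number of
partitions of $n$. It still needs the partition count, and a competing estimator
whose error bound holds throughout the model and is small enough to beat that
count. Hao and Orlitsky \cite{HO} and Han and Shiragur \cite{HS} obtained sharp
results for large alphabets along these lines, with more elaborate competitors and,
in \cite{HS}, a chaining argument.

The proof given here never compares the likelihood at $\hth$ with the likelihood at
$\theta$. It uses only that the likelihood cannot be increased by changing the
weight of a single species. This ties the PML to the naive estimator for every data
set, so there is nothing to sum over. The result is \eqref{eq:AGZ} with the right
hand side replaced by $re^{-2n\epsilon^2}$.

The two optimality conditions that we use are classical for incomplete data. The
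first order condition is the fixed point equation of the EM algorithm \cite{DLR},
which is used to compute the PML in \cite{OSSVZ,AGZ}. A related known fact is that
the naive estimator majorizes the PML \cite{OSVZ06}. The second order condition is
an instance of the missing information principle of Orchard and Woodbury \cite{OW}
and Louis \cite{Louis}. For the pattern likelihood, Chan et al.\ \cite{CFKK}
determined when the uniform distribution is a local maximum. The scale $n^{-1/2}$
appears in the exact solution for two species \cite{OSVZ04} and in the numerical
observations of Pavlichin et al.\ \cite{PJW}. Our contribution is to sum the second
order condition over the species and to deduce consistency from it. Han and
Shiragur \cite{HS} also cite the manuscript \cite{OSVZ11} for a rate $n^{-1/2}$ in
expected supremum norm. We have not seen that manuscript, and claim no priority for
that rate.

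Section \ref{sec:model} fixes the model and Section \ref{sec:exist} records the
existence of the estimator. Section \ref{sec:pml} contains the whole proof of
\eqref{eq:AGZ} and depends only on the definitions. The rest is supplementary:
Section \ref{sec:spml} treats the sieved estimator, Section \ref{sec:naive} gives
rates, and Section \ref{sec:disc} discusses the scope of the method. Results of
\cite{AGZ} are quoted from the arXiv version.

\section{The model, the data and the estimators}\label{sec:model}

\subsection{The extended model}

Let $\Theta$ be the set of sequences $\phi_1\ge\phi_2\ge\dots\ge0$ with sum at most
one, and put $\phi_0=1-\sum_{\alpha\ge1}\phi_\alpha$. Under $P_\phi$ the
individuals carry independent labels $S_1,\dots,S_n$, with
$P_\phi(S_j=\alpha)=\phi_\alpha$ for $\alpha\ge0$. Individuals with the same
positive label belong to the same species. The label $0$ stands for the continuum,
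called the \emph{blob}, and every individual with this label is a species of its
own.

Let $X_\alpha=\#\{j:S_j=\alpha\}$. The labels are not observed. The data are the
species counts in decreasing order, $N=(N_1,N_2,\dots)$. Thus $N$ is the partition
of $n$ made up of the positive $X_\alpha$, $\alpha\ge1$, and $X_0$ additional ones,
followed by zeros. These definitions make sense also when $\phi$ is not ordered,
and permuting $\phi_1,\phi_2,\dots$ does not change the law of $N$.

As in \cite{AGZ}, the true parameter $\theta\in\Theta$ has $\theta_0=0$, and norms
are taken over the indices $\alpha\ge1$.

\subsection{Estimation in the extended model}

The likelihood of a partition $\lambda$ of $n$ is
\[
L_\lambda(\phi)=P_\phi(N=\lambda)
=\sum_{s:\,N(s)=\lambda}\ \prod_{j=1}^n\phi_{s_j},
\]
where $s$ runs over label sequences. A PML for $\lambda$ is any maximizer of
$L_\lambda$ over $\Theta$. Its likelihood is positive, because
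$L_\lambda(\lambda/n)>0$. The estimator $\hth^{(n)}$ is an arbitrarily chosen PML
for the observed partition. The naive estimator is $N/n$.

\subsection{Sieved estimation}

For a truncation level $k=k_n$ let $\Theta_k=\{\phi\in\Theta:\phi_{k+1}=0\}$. A
\emph{sieved PML} (sPML) for $\lambda$ is any maximizer of $L_\lambda$ over
$\Theta_k$. We write $\hth^{(n)}_{(s)}$ for an sPML for the observed partition.

\section{Existence of the estimators}\label{sec:exist}

The results below apply to every maximizer. That there is one is known
\cite{OSVZ04,AGZ}, and for completeness Appendix \ref{app:exist} has a short proof.

\begin{theorem}\label{thm:exist}
For every partition $\lambda$, the likelihood $L_\lambda$ attains its maximum on
$\Theta$ and on each $\Theta_k$.
\end{theorem}

\section{Consistency results}

\subsection{Consistency of the PML}\label{sec:pml}

The idea is to keep the data fixed and to draw the missing labels from the fitted
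model. Lemma \ref{lem:moments} shows that each count then has the binomial mean and
at most the binomial variance. So some labelling of the data has all its counts
close to the fitted ones, which gives Lemma \ref{lem:det}. The true distribution
enters only afterwards, in Theorem \ref{thm:main}.

\begin{lem}\label{lem:moments}
Let $\hth$ be a PML for $\lambda$, and let $Q=P_{\hth}(\,\cdot\mid N=\lambda)$.
Then for every $\alpha\ge1$
\[
E_QX_\alpha=n\hth_\alpha,\qquad
\Var_QX_\alpha\le n\hth_\alpha(1-\hth_\alpha).
\]
\end{lem}

\begin{proof}
Put $p=\hth_\alpha$ and let $t\in\mathbb R$. Multiply the mass of the label
$\alpha$ by $e^t$, and then divide all masses, that of the blob included, by
$1-p+pe^t$. This multiplies the probability of each label sequence by
$e^{tX_\alpha}/(1-p+pe^t)^n$, and hence the likelihood by
$E_Qe^{tX_\alpha}/(1-p+pe^t)^n$. After sorting, which does not affect the
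likelihood, the new parameter lies in $\Theta$. Since $\hth$ is a maximizer,
\[
g(t):=\log E_Qe^{tX_\alpha}-n\log(1-p+pe^t)\le0=g(0).
\]
The function $g$ is smooth because $0\le X_\alpha\le n$. Therefore
\[
0=g'(0)=E_QX_\alpha-np,\qquad 0\ge g''(0)=\Var_QX_\alpha-np(1-p).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:det}
If $\hth$ is a PML for $\lambda$, then $\lambda_i\le n\hth_i+\sqrt n$ for every
$i\ge1$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:moments}, $E_Q\sum_{\alpha\ge1}(X_\alpha-n\hth_\alpha)^2\le n$.
So there is a label sequence with partition $\lambda$ for which this sum is at most
$n$. In that sequence every species $\alpha\ge i$ has count
$X_\alpha\le n\hth_\alpha+\sqrt n\le n\hth_i+\sqrt n$, and every blob species has
count $1\le\sqrt n$. Thus at most $i-1$ counts exceed $n\hth_i+\sqrt n$, and the
$i$th largest count $\lambda_i$ does not.
\end{proof}

\begin{theorem}\label{thm:main}
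Let $\delta>0$, let $r\ge1$ satisfy $\sum_{i>r}\theta_i\le\delta/4$, and put
$\epsilon=\delta/(8r)$. Then for any PML and all $n\ge\epsilon^{-2}$
\begin{equation}\label{eq:main}
P_\theta\big(\|\hth^{(n)}-\theta\|_1>\delta\big)\le r\,e^{-2n\epsilon^2}.
\end{equation}
In particular \eqref{eq:AGZ} holds.
\end{theorem}

\begin{proof}
Write $\hth=\hth^{(n)}$, and let $A$ be the event that
$X_\alpha\ge n(\theta_\alpha-\epsilon)$ for $\alpha=1,\dots,r$. Under $P_\theta$
each $X_\alpha$ is binomial, so Hoeffding's inequality\footnote{If $X$ is binomial
$(n,p)$ then $P(X\le n(p-\epsilon))\le e^{-2n\epsilon^2}$, see \cite{Hoeffding}.
Indeed $\log(1-p+pe^t)\le pt+t^2/8$, since the second derivative of the left side
is at most $1/4$. Now apply Markov's inequality to $e^{tX}$ with $t=-4\epsilon$.}
gives $P_\theta(A^c)\le re^{-2n\epsilon^2}$.

Suppose that $A$ occurs, and let $i\le r$. The $i$ counts $X_1,\dots,X_i$ are all
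at least $n(\theta_i-\epsilon)$, and hence so is $N_i$. By Lemma \ref{lem:det},
\[
\hth_i\ge N_i/n-n^{-1/2}\ge\theta_i-2\epsilon .
\]
Since $|x|=2x_+-x$ and $\sum_{i\ge1}(\theta_i-\hth_i)\ge0$, it follows that
\[
\|\hth-\theta\|_1\le2\sum_{i\ge1}(\theta_i-\hth_i)_+
\le2\Big(2r\epsilon+\sum_{i>r}\theta_i\Big)\le\delta .
\]
This proves \eqref{eq:main}, and \eqref{eq:AGZ} follows because $B_n\to\infty$.
\end{proof}

\begin{cor}\label{cor:as}
For any choice of PMLs, $\|\hth^{(n)}-\theta\|_1\to0$ almost surely.
\end{cor}

\begin{proof}
For each $\delta>0$ the bound \eqref{eq:main} is summable in $n$, so the
Borel--Cantelli lemma applies.
\end{proof}

\begin{remark}
In fact \eqref{eq:AGZ} holds for every $n\ge1$, without the factor $1+o(1)$. Cubing
$e^y\ge ey$ at $y=(\pi/3)\sqrt{2n/3}$ shows that $B_n\ge2\sqrt n$. If
$n\epsilon^2<1$, then $B_ne^{-n\epsilon^2/2}>1$. If $\delta\ge2$, the probability
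is zero. In the remaining case \eqref{eq:main} applies, and
$r=\delta/(8\epsilon)\le\sqrt n\le B_n$.
\end{remark}

\subsection{Consistency of the sPML}\label{sec:spml}

The same proof works for the sieve, provided that the sieve has room for all
species seen more than once.

\begin{theorem}\label{thm:sieve}
Let $\delta,r,\epsilon$ be as in Theorem \ref{thm:main}. For any truncation level
$k$, any sPML and all $n\ge\epsilon^{-2}$,
\[
P_\theta\big(\|\hth^{(n)}_{(s)}-\theta\|_1>\delta\big)\le re^{-2n\epsilon^2}+\rho_n,
\qquad \rho_n=P_\theta(N_{k+1}\ge2).
\]
Moreover $\rho_n\le n^2\theta_{k+1}/2$, and $\rho_n=0$ if $k\ge n/2$.
\end{theorem}

\begin{proof}
If $\lambda_{k+1}\le1$, then $(\lambda_1/n,\dots,\lambda_k/n,0,\dots)\in\Theta_k$
has positive likelihood, and hence so has every sPML for $\lambda$. The
perturbation in Lemma \ref{lem:moments} keeps zero masses at zero, so after sorting
it stays in $\Theta_k$. Thus Lemmas \ref{lem:moments} and \ref{lem:det} hold for
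such an sPML. The proof of Theorem \ref{thm:main} then shows that the error is at
most $\delta$ on $A\cap\{N_{k+1}\le1\}$.

If $N_{k+1}\ge2$, then $n\ge2k+2$ and two individuals share a label larger than
$k$. The latter event has probability at most
$\binom n2\sum_{\alpha>k}\theta_\alpha^2\le n^2\theta_{k+1}/2$.
\end{proof}

The Borel--Cantelli lemma now gives the following.

\begin{cor}\label{cor:sieve}
If $\sum_n\rho_n<\infty$, then $\|\hth^{(n)}_{(s)}-\theta\|_1\to0$ almost surely.
When $k_n\ge n/2$ this holds for every $\theta$.
\end{cor}

These results contain \cite[Theorem 4 and Corollary 3]{AGZ}. There it is assumed
that $\sum_{i=k_n+1}^n\theta_i\le\tau_n(1+o(1))$, where
$\tau_n=Ce^{-\beta n^{1/2+\nu}}$ and $\beta,\nu>0$. The error is measured on the
first $k_n$ coordinates only, and the bound obtained is
\[
\tfrac12B_n\big(e^{-n(\epsilon+1/n)^2/2}+e^{-n(\epsilon-1/n)^2/2}+\tau_n\big)(1+o(1)).
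\]
Under that assumption $\rho_n\le\frac12n^2\tau_n(1+o(1))$. So the bound of Theorem
\ref{thm:sieve} is summable, and for large $n$ it is the smaller of the two.

\subsection{Comparison with the naive estimator, and rates}\label{sec:naive}

Lemma \ref{lem:moments} contains more than was needed for consistency. To extract
rates we use two standard facts, neither of which was used above.

\begin{itemize}
\item Let $T$ denote decreasing rearrangement. For nonnegative summable families
$a,b$ on a common countable index set, $\|Ta-Tb\|_q\le\|a-b\|_q$ for $q=1,2$. This
is \cite[Theorem 3.5]{LL}, applied to step functions.
\item If $G$ is a function of $n$ independent variables, and changing one of them
changes $G$ by at most $c$, then $P(G>EG+x)\le e^{-2x^2/(nc^2)}$ for $x>0$. This is
McDiarmid's inequality \cite{McD}.
\end{itemize}

\begin{lem}\label{lem:compare}
Let $\hth$ be a PML for $\lambda$, or an sPML for $\lambda$ with
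$\lambda_{k+1}\le1$. Then
\[
\|\hth-\lambda/n\|_2\le\frac1{\sqrt n},\qquad
\|\hth-\lambda/n\|_1\le\frac{\sqrt5}{n}\sum_i\sqrt{\lambda_i}.
\]
\end{lem}

\begin{proof}
Take any label sequence with partition $\lambda$. Adjoin $X_0$ ones to the family
$(X_\alpha)_{\alpha\ge1}$, and $X_0$ zeros to $(n\hth_\alpha)_{\alpha\ge1}$. The
rearrangements of the two families are $\lambda$ and $n\hth$, so
\begin{equation}\label{eq:rearr}
\|\lambda-n\hth\|_q^q\le X_0+\sum_{\alpha\ge1}|X_\alpha-n\hth_\alpha|^q,
\qquad q=1,2.
\end{equation}
We take expectations under $Q$. Summing the means in Lemma \ref{lem:moments} gives
$E_QX_0=n\hth_0$. So for $q=2$ the right side has mean at most
$n\hth_0+\sum_{\alpha\ge1}n\hth_\alpha=n$, which is the first claim.

For $q=1$, fix $\alpha\ge1$ and put $m=n\hth_\alpha$. By H\"older's inequality and
Lemma \ref{lem:moments},
\[
m^3\le\big(E_Q\sqrt{X_\alpha}\big)^2E_QX_\alpha^2
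\le\big(E_Q\sqrt{X_\alpha}\big)^2\,m(m+1).
\]
Treating $m\le1/4$ and $m\ge1/4$ separately in the middle step, we get
\[
E_Q|X_\alpha-m|\le\min(2m,\sqrt m)\le\frac{\sqrt5\,m}{\sqrt{m+1}}
\le\sqrt5\,E_Q\sqrt{X_\alpha}.
\]
The second claim now follows from \eqref{eq:rearr}, because
$X_0+\sum_{\alpha\ge1}\sqrt{X_\alpha}=\sum_i\sqrt{\lambda_i}$ under $Q$.
\end{proof}

The first inequality is sharp. If all observations are singletons, then $\hth=0$ is
a PML and equality holds.

\begin{theorem}\label{thm:rates}
Let $R_n=\sum_{\alpha\ge1}\min\big(\theta_\alpha,\sqrt{\theta_\alpha/n}\big)$. For
any PML, all $n\ge1$ and all $u>0$,
\begin{align*}
P_\theta\big(\|\hth^{(n)}-\theta\|_2>(2+u)/\sqrt n\big)&\le e^{-u^2},\\
P_\theta\big(\|\hth^{(n)}-\theta\|_1>5R_n+5u/\sqrt n\big)&\le e^{-2u^2}.
\end{align*}
For an sPML the same bounds hold with $\rho_n$ added on the right.
\end{theorem}

\begin{proof}
Let $f_\alpha=X_\alpha/n$, so that $Tf=N/n$ and $T\theta=\theta$. By Lemma
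\ref{lem:compare} and the contraction property, the $L_2$ and $L_1$ errors are at
most
\[
G_2=\|f-\theta\|_2+\frac1{\sqrt n}\qquad\text{and}\qquad
G_1=\|f-\theta\|_1+\frac{\sqrt5}{n}\sum_{\alpha\ge1}\sqrt{X_\alpha}
\]
respectively. For an sPML this holds on $\{N_{k+1}\le1\}$. Under $P_\theta$,
\[
E\|f-\theta\|_2^2\le\frac1n,\quad
E|f_\alpha-\theta_\alpha|\le\min\big(2\theta_\alpha,\sqrt{\theta_\alpha/n}\big),\quad
E\sqrt{X_\alpha}\le\min\big(n\theta_\alpha,\sqrt{n\theta_\alpha}\big).
\]
Hence $EG_2\le2/\sqrt n$ and $EG_1\le(2+\sqrt5)R_n\le5R_n$. Changing one label
lowers one count by one and raises another by one. This changes $G_2$ by at most
$\sqrt2/n$, and $G_1$ by at most $(2+\sqrt5)/n\le5/n$. McDiarmid's inequality gives
both bounds.
\end{proof}

\begin{cor}\label{cor:rates}
For every $\theta$, almost surely
$\|\hth^{(n)}-\theta\|_2=O(\sqrt{\log n/n})$. If
$\sum_\alpha\theta_\alpha^{1-\gamma}<\infty$ for some $0<\gamma\le1/2$, then
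\begin{equation}\label{eq:rate}
n^a\|\hth^{(n)}-\theta\|_1\to0\quad\text{almost surely}
\end{equation}
for every $a<\gamma$. In particular, if $\theta_x=l(x)x^{-\kappa}$ with $\kappa>1$
and $l$ slowly varying, then \eqref{eq:rate} holds for every
$a<\min(1/2,1-1/\kappa)$. The same conclusions hold for the sPML if
$\sum_n\rho_n<\infty$.
\end{cor}

\begin{proof}
Take $u=\sqrt{2\log n}$ in Theorem \ref{thm:rates} and use the Borel--Cantelli
lemma. Since $\min(x,y)\le x^{1-2\gamma}y^{2\gamma}$, we have
$R_n\le n^{-\gamma}\sum_\alpha\theta_\alpha^{1-\gamma}$. In the regularly varying
case this series converges whenever $\kappa(1-\gamma)>1$.
\end{proof}

\section{Discussion}\label{sec:disc}

We have derived the consistency theorems of \cite{AGZ}, for the PML and for the
sPML, from one application of the second derivative test. In \cite{AGZ} the factor
$B_n$ limits the rate to $n^{-1/4}$, and Remark 1 there asks whether this reflects
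the estimator or the proof. Corollary \ref{cor:rates} shows that the PML converges
at almost the rate $n^{-1/2}$, always in $L_2$, and in $L_1$ when
$\sum_\alpha\sqrt{\theta_\alpha}<\infty$.

\begin{remark}
Lemma \ref{lem:moments} uses $g(t)\le0$ only for $t$ near zero, and the sorted
perturbation tends to $\hth$ in $L_1$ as $t\to0$. So our bounds hold for every
$L_1$-local maximum, in $\Theta$ or in $\Theta_k$, that has positive likelihood.
This is relevant to EM algorithms, which need not find the global maximum.

The counting method keeps advantages of its own. It handles approximate maximizers
and general functionals \cite{ADOS}, and it can show that the PML improves on the
naive estimator for large alphabets \cite{HO,HS}. The present argument does not
give those results.
\end{remark}

\begin{remark}
One rate statement of \cite{AGZ} is not recovered in full. Corollary 2 there
asserts \eqref{eq:rate} for all $a<1/4$ whenever $\theta_x=l(x)x^{-\kappa}$ with
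$\kappa>1$. Corollary \ref{cor:rates} gives this in $L_1$ for $\kappa\ge4/3$, and
in $L_2$ for all $\kappa$. In $L_1$ some restriction is necessary: Appendix
\ref{app:lower} shows that for $\kappa<7/6$ no estimator has the asserted property.
The derivation in \cite{AGZ} goes through Theorem 3 there, whose hypothesis asks
for $r\le\delta/\epsilon_0$ with a fixed $\epsilon_0>0$ and cannot be met for small
$\delta$. This has no bearing on \eqref{eq:AGZ}. We do not settle the range
$7/6\le\kappa<4/3$.
\end{remark}

\appendix

\section{Proof of existence}\label{app:exist}

We use power sums, as is customary in the theory of Kingman's partition structures
\cite{Kingman}.

\begin{proof}[Proof of Theorem \ref{thm:exist}]
The sets $\Theta$ and $\Theta_k$ are closed in $[0,1]^{\mathbb N}$ with the product
topology, and hence compact. On them $\phi_\alpha\le1/\alpha$. So for $m\ge2$ the
series $p_m(\phi)=\sum_{\alpha\ge1}\phi_\alpha^m$ converges uniformly and is
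continuous.

The partition $N$ is determined by the indicators $I_{ij}=1\{S_i=S_j\ne0\}$, $i<j$.
Hence $1\{N=\lambda\}$ is a linear combination of products $\prod_{ij\in H}I_{ij}$,
where $H$ runs over the graphs on $\{1,\dots,n\}$. Such a product has expectation
$\prod_Cp_{|C|}(\phi)$, where $C$ runs over the components of $H$ with at least two
vertices. Thus $L_\lambda$ is continuous and attains its maximum.
\end{proof}

\section{A limit on the rate for heavy tails}\label{app:lower}

The following is a standard two-point argument, carried out at a sequence of
scales. Note that $(2\kappa-2)/(2\kappa-1)<1/4$ when $1<\kappa<7/6$.

\begin{pr}
Let $\kappa>1$ and $a>(2\kappa-2)/(2\kappa-1)$. For any estimators $t_n=t_n(N)$
there is a decreasing probability mass function with $\theta_x\sim cx^{-\kappa}$,
$c>0$, under which $n^a\|t_n-\theta\|_1$ does not tend to zero in probability.
\end{pr}

\begin{proof}
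Let $\eta_x=cx^{-\kappa}$, with $c\le1$ chosen so that $\eta$ sums to one. For
$j\ge2$ put $m_j=2^{j^2}$, and cut the block $D_j=\{m_j,\dots,2m_j-1\}$ into $2^j$
intervals of length $\ell_j=2^{-j}m_j$. Given a binary sequence
$\omega=(\omega_j)_{j\ge2}$, obtain $\theta^\omega$ from $\eta$ by averaging over
each interval of every block $D_j$ with $\omega_j=1$. Then $\theta^\omega$ is a
decreasing probability mass function, and $\theta^\omega_x/\eta_x\to1$.

Changing $\omega_j$ moves $\theta^\omega$ by an $L_1$ distance $d_j$ that does not
depend on $\omega$. Consecutive values of $\eta$ in $D_j$ differ by at least
$c\kappa(2m_j)^{-\kappa-1}$. Pairing $x$ with $x+\ell_j/2$ inside each interval
gives
\[
d_j\ge2^j(\ell_j/2)^2\,c\kappa(2m_j)^{-\kappa-1}=c'\,2^{-j}m_j^{1-\kappa}
\]
with $c'>0$. Put $n_j=\lfloor m_j^{\kappa-1/2}/2\rfloor$. The assumption on $a$
gives $n_j^ad_j\to\infty$.

Consider two parameters that differ only in $\omega_j$. They agree outside $D_j$
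and give $D_j$ the same mass. So samples of size $n_j$ from them can be coupled in
such a way that each individual has either the same label in both or a label in
$D_j$ in both. The two partitions then agree unless a label in $D_j$ is repeated in
one of the samples. That has probability at most $n_j^2m_j^{1-2\kappa}\le1/4$. When
the partitions agree, the common estimate is at distance at least $d_j/2$ from one
of the two parameters. Averaging over independent fair bits $\omega_2,\omega_3,\dots$,
we obtain
\[
E_\omega\,P_{\theta^\omega}\big(\|t_{n_j}-\theta^\omega\|_1\ge d_j/2\big)\ge3/8
\qquad\text{for all } j\ge2.
\]
If $n^a\|t_n-\theta^\omega\|_1$ tended to zero in probability for every $\omega$,
the left side would tend to zero by dominated convergence.
\end{proof}

\end{document}
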